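# The Finite-Blocklength Cost of URLLC Puncturing on Binary-Input Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the 5G downlink, a broadband (eMBB) transmission is encoded once per slot and then partly overwritten, minislot by minislot, by low-latency (URLLC) packets. Scheduling theory for this system postulates the resulting rate loss. We derive it, optimizing over all codes and all causal choices of the overwritten positions. We consider one eMBB receiver on a binary-input symmetric channel. It knows the punctured positions and must decode part of its message with a fixed maximal error probability $\epsilon$. A slot has $n$ symbols in $M$ minislots, each much longer than $\log M$, and URLLC demand is limited to a fixed fraction of a minislot.

We construct one code and one causal placement rule that use no traffic statistics. Under i.i.d. demands of positive load, as $M\to\infty$, they attain both the capacity and the dispersion of an encoder that knows all arrivals in advance. The rule must have memory. For on–off demands and $M\gg\log n$, the best memoryless placement has a second-order term of order $\sqrt{n\log M\log n}$ instead of $\sqrt n$, and we determine its constant within a factor $1-\epsilon$. Finally, for i.i.d. demands with an atom at their peak, we determine up to constants the asymptotic tradeoff between coding gain and multiplexing gain. In particular, a code that is within $O(\sqrt n)$ of capacity in URLLC-free slots gains only $o(n)$ from puncturing over static reservation of the peak URLLC bandwidth.

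## I. Introduction

A 5G cell serves enhanced Mobile Broadband (eMBB) traffic, which needs high rates, together with Ultra Reliable Low Latency Communication (URLLC) traffic, which cannot wait. The eMBB signal is prepared at the start of each slot. A URLLC packet that arrives later is sent in the next minislot and replaces some of the eMBB symbols. This mechanism, called *puncturing*, aims at two gains. No bandwidth is set aside for sporadic URLLC arrivals, and eMBB users keep their long codewords.

Anand, de Veciana and Shakkottai [1] formulated the resulting joint scheduling problem. They describe the damage to an eMBB user by a linear, convex or threshold function of the punctured fraction. The linear model is the ideal case, in which every surviving symbol keeps its full value. They motivate it by long codewords, and show that under it URLLC packets may be placed uniformly at random. For nonlinear losses they mainly study placement policies that are the same in every minislot.

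The loss, however, is a consequence of the code and of the placement policy. The encoder does not know how much will be punctured, and a single long codeword either wastes its protection or fails. This leaves three questions. How closely can any code approach the linear model? Which placement policies allow it? Can the two gains of puncturing be had together?

### A. Main Contributions

We answer these questions for one eMBB receiver on a binary-input symmetric channel with capacity $C$ and dispersion $V>0$. A slot has $M$ minislots of $N\gg\log M$ symbols, and $n=MN$. Demands are peak-limited, the receiver knows the punctured positions, and its maximal error probability is a fixed $\epsilon<1/2$. At URLLC load $\rho$, we measure the *shortfall* of the expected decoded payload from the linear-model value $n(1-\rho)C$.

**Minislot-dependent placement:** We give a code and a causal rule with a guarantee for every demand sequence (Theorem 1). For i.i.d. demands with $\rho>0$, the optimal shortfall is
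$$z_\epsilon\sqrt{n(1-\rho)V}+O(\sqrt{N\log M}),$$
where $z_\epsilon$ is the upper $\epsilon$-quantile of the standard normal law. The first term is paid even by an encoder that knows the punctured positions in advance. The second is $o(\sqrt n)$ whenever $M\to\infty$.

**Memoryless placement:** No code achieves this if the placement ignores past demands. For i.i.d. on–off demands and $M\gg\log n$, the least shortfall is of order $\sqrt{n\log M\log n}$, with upper and lower bounds in ratio $1-\epsilon$ (Theorem 2). Under uniformly random placement it is at least of order $n/\sqrt M$ (Theorem 3).

**Coding gain versus multiplexing gain:** Consider i.i.d. demands with an atom at their peak, and let $M\to\infty$. Suppose a scheme collects a fraction $\theta$ of the gain that the linear model promises over static reservation. Then it must back off from capacity by order $\theta M\sqrt{N\log M}$ in a slot without URLLC traffic, and this suffices (Theorem 4). At $\theta=1$ this is the order lost by coding each minislot separately.

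All converses hold for arbitrary deterministic encoders, linear or not.

### B. Related Work

The framework of [1] has been extended to risk-sensitive objectives and other allocation methods [2], [3], and to placement that exploits symbol similarity [4]. These works start from a prescribed loss model. Information-theoretic studies of coexistence compute rates when punctured symbols act as erasures [5], or derive finite-blocklength bounds for overlapping transmissions of different lengths [6], [7]. To our knowledge, the second-order limit of a pre-encoded signal under controlled causal puncturing has not been determined before.

Our benchmark is the normal approximation of Strassen [8] and Polyanskiy, Poor and Verdú [9]. Delivering an amount of data that depends on the channel state goes back to Cover's superposition coding [10] and, for erasures, to priority encoding transmission [11]. Theorem 3 is in the spirit of the limits found there. Codes with global and local layers are familiar in storage [12], [13]. Our contribution on the achievability side is a placement rule that recovers the safety margins of the local layers.

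The converses use several earlier ideas. Lemma 1 adapts the output-divergence bound of Polyanskiy and Verdú [14], and its variance method, to partial decoding. Leave-one-out information is the tool of the area theorems [15]. That one perturbed block among many is undetectable is the principle of sparse mixture detection [16]. We compare channels by a $\chi^2$ criterion as in [17]. The concentration inequalities we use are in [18].

## II. System Model

**Traffic model:** The positions $[n]=\{1,\dots,n\}$ of a slot form $M$ minislots of $N$ positions each. The URLLC demand in minislot $m$ is an integer $d_m\in[0,b]$. Here $b=(1-\delta)N$ is an integer and $\delta\in(0,1)$ is fixed, which is the sharing-factor assumption of [1]. Random demands $D_m$ are i.i.d. with mean $\rho N$. They are *on–off* if $D_m=b$ with a fixed probability $p\in(0,1)$ and $D_m=0$ otherwise.

**Channel model:** The channel $W$ is memoryless, with inputs $0,1$ and output densities $w_0,w_1$. A measure-preserving involution of the output space exchanges $w_0$ and $w_1$. Examples are the binary symmetric, binary erasure and binary-input Gaussian channels. Logarithms are natural.

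Let $Q$ be the law with density $q=(w_0+w_1)/2$. Put $\imath(x;y)=\log(w_x(y)/q(y))$, extended additively to vectors. The law of $\imath(x;Y)$ under input $x$ does not depend on $x$. Its mean is $C$ and its variance is $V$. We write $\imath_s$ for a sum of $s$ independent copies.

We assume $V>0$, which implies $0<C<\log2$ and $0<\int\min(w_0,w_1)<1$. Since $\imath\le\log 2$ and $Ee^{-\imath}\le1$, the variable $\imath$ has exponential tails.

**Class of placement policies:** A policy punctures a set $P_m$ of $d_m$ positions in minislot $m$. It may use a random seed that is independent of the message, the noise and the demands.

- It is *causal* if $P_m$ depends only on $d_1,\dots,d_m$ and the seed.
- It is *memoryless* if $P_m$ depends only on $m$, $d_m$ and the seed.

The uniformly random and the minislot-homogeneous policies of [1] are memoryless. The causal policies of [1] fix their proportions before seeing $d_m$, whereas ours see it. For on–off demands this makes no difference.

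The surviving set is $S=[n]\setminus\bigcup_mP_m$. The receiver observes $S$ and the outputs $Y_S$.

**eMBB codes:** A code consists of a deterministic encoder $\{0,1\}^K\to\{0,1\}^n$ and, for every $S$, a set $I(S)$ of message coordinates with a decoder. For every message, the decoder must recover all the bits in $I(S)$ from $Y_S$ with probability at least $1-\epsilon$. Here $\epsilon\in(0,1/2)$ is fixed. The *payload* is $k(S)=|I(S)|\log 2$. This definition includes splitting the slot into several codewords, and superposition coding.

**Benchmark and objective:** Put
$$\Phi(s)=sC-z_\epsilon\sqrt{sV}.$$
Fixing the bits outside $I(S)$ leaves an ordinary code of length $|S|$. The standard converse [8], [9] therefore gives
$$k(S)\le\Phi(|S|)+O(\log n).\tag{1}$$
This holds even if the encoder knows $S$. Our objective is to minimize the shortfall
$$\Delta=n(1-\rho)C-E\,k(S).$$

Constants $c,\kappa,N_0$, and those implicit in $O(\cdot)$, depend only on $W,\epsilon,\delta$ and, where these occur, on $\rho,p,\eta$.

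## III. Minislot-Dependent Placement

### A. The code and the credit rule

In each minislot we mark $\delta N$ positions as *common* and split the others into *blocks* of geometrically decreasing sizes. A global message is encoded over the whole slot. Each block also carries a local message, whose codeword is added modulo two. Blocks are punctured whole, so puncturing a block removes only its own local message from the payload.

A local message must lie below the capacity of its block by a safety margin. These margins add up to order $\sqrt{N\log M}$ per minislot. When a block survives, its margin becomes surplus information about the global message. The global message cannot be enlarged to use this surplus, because it has already been encoded. The scheduler can use it instead, by puncturing common positions at no cost in payload.

The rule therefore records the surplus as a *credit*. When URLLC packets arrive, it first spends the credit on common positions, and then punctures blocks for the remaining demand.

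### B. Second-order optimality

**Theorem 1.** *There are constants $\kappa,N_0$ with the following property. For all $M\ge2$ and $N\ge N_0\log M$, there are a linear code and a deterministic causal policy such that, for every demand sequence in $\{0,\dots,b\}^M$,*
$$k(S)\ge\Phi\Big(n-\sum_m d_m\Big)-\max_{0\le j\le M}\Big\{\kappa(j+1)\sqrt{N\log M}-\frac{\delta C}{2}\sum_{m>M-j}d_m\Big\}.\tag{2}$$

**Corollary 1.** *Let the demands be i.i.d. with fixed load $\rho>0$, and let $M\ge2$ and $N\ge N_0\log M$. The minimum shortfall over all codes and causal policies is*
$$z_\epsilon\sqrt{n(1-\rho)V}+O(\sqrt{N\log M}).$$
*The scheme of Theorem 1 attains this expression. The expression is unchanged if the encoder and the policy know all demands in advance.*

The proofs are in Appendices A and B.

**Remarks: (i)** The penalty in (2) is the credit left unspent at the end of the slot. It is large only when the slot ends with a long stretch of very low demand.

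**(ii)** Suppose each slot is given to one eMBB user, whose channel in each fading state is of the above type. Corollary 1 then supplies the linear-model rates of [1], less the ordinary dispersion term. Time sharing approaches the capacity region of [1, Theorem 1].

## IV. Memoryless Placement

### A. The redundancy of a punctured code

Let the message $U$ be uniform, and let $Y$ be the output that all $n$ positions would produce without puncturing. For $T\subseteq[n]$, define the *redundancy*
$$G(T)=|T|C-I(U;Y_T)=D(P_{Y_T}\|Q^{T}).$$

**Lemma 1.** *The function $G$ is nonnegative, nondecreasing and supermodular. For every code and every $S$,*
$$G(S)\le|S|C-k(S)+O(\sqrt n).$$

Thus redundancy is lost payload. The next lemma shows that useful blocks must be redundant. Put
$$\tau=\sqrt{2V\log M/b}.$$

**Lemma 2.** *Let $M\to\infty$ and $N/\log M\to\infty$. There is $c_1>0$, and for every $\eta>0$ there is $c_2<\infty$, such that the following holds. Let $S$ be a disjoint union $F\cup B_1\cup\dots\cup B_M$ with $0\le|B_m|\le b$. Put $L=\sum_m|B_m|$ and $g=k(S)-C|F|$. Then*
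$$\sum_{m}\big[G(S)-G(S\setminus B_m)\big]\ge(1-\epsilon)\,\tau\max\big\{c_1g,\ (1-\eta)L-c_2(CL-g)\big\}-o(\tau n),$$
*uniformly over codes, sets and partitions.*

The proofs are in Appendices C and D. Among $M$ blocks, some have noise about $\sqrt{2\log M}$ standard deviations worse than average. A decoder therefore still works if one random block is made that much noisier. So either a block contributes little to the payload, or the rest of the signal can make up for its deficit.

### B. The cost of ignoring the past

**Theorem 2.** *Let the demands be on–off, and let $M/\log n\to\infty$ and $N/\log M\to\infty$. Put*
$$\Gamma=\sqrt{2p(1-p)(1-\delta)V\,n\log M\,\log n}.$$
*The minimum shortfall $\Delta_{\rm mem}$ over all codes and memoryless policies satisfies*
$$(1-\epsilon-o(1))\,\Gamma\le\Delta_{\rm mem}\le(1+o(1))\,\Gamma.$$

**Theorem 3.** *Let the demands be on–off, and let the punctured positions be chosen uniformly at random, independently in each minislot. There are $c>0$ and $N_0$ such that, for all $M\ge1$ and $N\ge N_0$, every code has $\Delta\ge cn/\sqrt M$.*

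The proofs are in Appendices E and F.

**Remark:** Uniformly random placement is optimal when the linear loss is taken as given [1, Theorem 1]. Theorem 3 shows that no code realizes that loss under this placement. For fixed $M\ge2$ it forfeits a constant fraction of the slot, while the shortfall under Theorem 1 is $O(\sqrt n)$.

## V. Coding Gain versus Multiplexing Gain

Reserving $b$ positions of each minislot for URLLC leaves the eMBB user a payload of about $\delta nC$. The linear model promises $(1-\rho)nC$. Define the *multiplexing gain* $\theta$ and the *idle back-off* $\Delta_0$ of a scheme by
$$E\,k(S)=\delta nC+\theta\,(1-\delta-\rho)\,nC,\qquad\Delta_0=nC-k([n]).$$
A good code of length $n$ has $\Delta_0=O(\sqrt n)$. Coding the minislots separately gives a back-off of order
$$\Lambda=M\sqrt{N\log M}=\sqrt{nM\log M}.$$

**Theorem 4.** *Let the demands be i.i.d., with fixed load $\rho<1-\delta$ and fixed $p=P(D_m=b)\in(0,1)$. Let $M\to\infty$ and $N/\log M\to\infty$. There are $c,\kappa>0$ such that:*

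*(a) Every code and causal policy satisfy $\Delta_0\ge(c\,\theta-o(1))\Lambda$.*

*(b) For each fixed $\theta_0\in(0,1]$, some code and causal policy have $\theta\ge\theta_0-o(1)$ and $\Delta_0\le(\kappa\theta_0+o(1))\Lambda$.*

*(c) For on–off demands, every sequence of codes and causal policies with $\theta\to1$ has*
$$\Delta_0\ge(1-\epsilon-o(1))\,pM\sqrt{2Vb\log M}.$$
*Some such sequence has $\Delta_0\le(1+o(1))\,pM\sqrt{2Vb\log M}$.*

The proof is in Appendix G.

**Remarks: (i)** By (a), $\Delta_0=o(\Lambda)$ forces $\theta\le o(1)$. A code that keeps the long-codeword gain in idle slots does no better than reservation, to first order, under any causal policy.

**(ii)** In the regime of Theorem 4, Theorem 1 and part (c) show that the least worst-case value of $|S|C-k(S)$ over demand sequences is of order $\Lambda$. In particular, the order of the term $j=M$ in (2) cannot be improved.

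**(iii)** The factor $\log M$ arises because all delivered bits must be correct simultaneously.

## VI. Conclusion

On binary-input symmetric channels with peak-limited i.i.d. URLLC traffic, the linear loss model can be realized to second order as the number of minislots grows. For on–off traffic this requires a placement policy that remembers the past. The price is paid in slots where the URLLC traffic does not arrive, and there it cannot be avoided.

The factor $1-\epsilon$ in Theorems 2 and 4(c) remains open. We have not optimized the other constants or addressed decoding complexity, so the results do not give numerical gains at present-day values of $M$.

## Appendix

### A. Layered codes

Partition $[n]$ into a common part $T_0$ of size $\delta n$ and blocks $B$. A *layered code* maps $(u_0,(u_B))$ to $u_0A_0+\sum_Bu_BA_B$ over $\mathbb F_2$, where the rows of $A_B$ are supported on $B$. Let $k_0$ and $k_B$ be the message sizes in nats. Call $S$ *aligned* if it is a union of blocks and a subset of $T_0$. For such $S$ we decode $u_0$ and all $u_B$ with $B\subseteq S$, so $k(S)=k_0+\sum_{B\subseteq S}k_B$.

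**Lemma 3.** *Put $\eta_0=(\log2-C)/3$, and let $N$ exceed a constant. Let $\mathcal S$ be a family of at most $(N+1)^M$ aligned sets, each with*
$$|S\cap T_0|\ge\delta n/2,\qquad k_0\le(C+\eta_0)|S\cap T_0|.$$
*For any numbers $\gamma_B>0$, there is a layered code whose maximal error probability, for every $S\in\mathcal S$, is at most*
$$P\big(\imath_{|S|}<k(S)+\log n\big)+\sum_{B:\,k_B>0}\Big[P\big(\imath_{|B|}<k_B+\gamma_B\big)+e^{-\gamma_B}\Big]+\frac3n.\tag{3}$$

*Proof.* Choose $\zeta\in(0,1/2)$ with binary entropy $\eta_0$. Put $\lambda_0=\int\sqrt{w_0w_1}<1$, and choose $\eta_1>0$ with $e^{\eta_1}\lambda_0^\zeta<1$. Write $S_0=S\cap T_0$. The decoder outputs a candidate message if it is the only one whose word $x_S$ passes all of these tests:

1. $\imath(x_S;Y_S)\ge k(S)+\log n$.
2. $\imath(x_B;Y_B)\ge k_B+\gamma_B$ for every $B\subseteq S$ with $k_B>0$.
3. $\imath(x_{S_0};Y_{S_0})\ge(C-\eta_1)|S_0|$.

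By linearity and symmetry, the error probability does not depend on the message. Assume that zero is sent. Its chance of failing tests 1 and 2 is bounded by the probability terms in (3). It fails test 3 with probability at most $e^{-cn}\le1/n$.

For a uniform word $x$ independent of $Y$ we have $Ee^{\imath(x;Y)}=1$, so $P(\imath(x;Y)\ge a)\le e^{-a}$. Hence, for a uniformly random $A_B$, some word $u_BA_B$ with $u_B\ne0$ passes test 2 with probability at most $e^{-\gamma_B}$. Fix matrices $A_B$ that achieve this bound. This handles all wrong candidates with $u_0=0$, for all $S$ at once.

Now fix $S$ and draw $A_0$ uniformly. For a word $v$, let $\xi(v)$ be the probability that some word $v+\sum_{B\subseteq S}u_BA_B$ passes tests 1 and 3. For uniform $v$, the union bound gives $E\xi(v)\le e^{-k_0}/n$.

Call $v$ *light* if its weight on $S_0$ is below $\zeta|S_0|$. Some $u_0A_0$ with $u_0\ne0$ is light with probability at most
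$$e^{k_0-(\log2-\eta_0)|S_0|}\le e^{-\eta_0|S_0|}.$$
Suppose $v$ is not light. To pass test 3, it needs either $\imath(0;Y_{S_0})>(C+\eta_1)|S_0|$ or $\imath(v_{S_0};Y_{S_0})-\imath(0;Y_{S_0})\ge-2\eta_1|S_0|$. The first event is exponentially unlikely. The second has probability at most $(e^{\eta_1}\lambda_0^\zeta)^{|S_0|}$, by the Chernoff bound with exponent $1/2$. So $\xi(v)\le e^{-cn}$.

The words $u_0A_0$ with $u_0\ne0$ are uniform and pairwise independent. The sum of $\xi$ over those that are not light therefore has mean at most $1/n$ and variance at most $e^{-cn}/n$. It exceeds $2/n$ with probability at most $ne^{-cn}$.

Since $|\mathcal S|\le\exp(n\log(N+1)/N)$, for large $N$ one matrix $A_0$ avoids both bad events for all $S\in\mathcal S$. ∎

### B. Proof of Theorem 1 and Corollary 1

*1) Blocks.* In each minislot, put $\delta N$ positions in $T_0$. Split the other $b$ into blocks of sizes $b_j=\lceil(b-b_1-\dots-b_{j-1})/2\rceil$, until none remain. Then $b_j\le2^{1-j}N$ and $b_j\le1+\sum_{i>j}b_i$. The second inequality implies that every integer in $[0,b]$ is the total size of some set of these blocks.

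Put $\gamma_j=j+\log(4M^2/\epsilon)$. Let $k_j$ be the largest multiple of $\log2$ not exceeding $(b_jC-\kappa_0\sqrt{b_j\gamma_j})^+$, where $\kappa_0\ge1$ is a large constant. If $k_j>0$, then $\gamma_j<b_j$, and Bernstein's inequality gives $P(\imath_{b_j}<k_j+\gamma_j)\le e^{-\gamma_j}$. The sum in (3) is therefore at most $2M\sum_je^{-\gamma_j}\le\epsilon/(3M)$. The total margin of one minislot is
$$\mu=\sum_j(b_jC-k_j)=O(\sqrt{N\log M}).$$

*2) A safe payload.* Put $\Psi(s)=\Phi(s)-\kappa_1\sqrt{N\log M}$. Since $\log n=O(\sqrt{N\log M})$, we can choose $\kappa_1$ so that, for $\delta n\le s\le n$,
$$\Psi(s)+\log n\le sC-\Big(z_\epsilon+\frac1{z_\epsilon\sqrt M}\Big)\sqrt{sV}.$$
The normal tail at $z_\epsilon+x$ is at most $\epsilon e^{-z_\epsilon x}$. If $k(S)\le\Psi(|S|)$, the Berry–Esseen theorem bounds the first term of (3) by
$$\epsilon e^{-1/\sqrt M}+O(1/\sqrt{NM})\le\epsilon-\epsilon/(2M).$$
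So (3) is at most $\epsilon$ when $N_0$ is large.

For $s\ge\delta n/2$ we have $C-O(n^{-1/2})\le\Psi'(s)\le C$, and hence $\Psi'(s)\ge C/2$. It follows that
$$0\le\Psi(s+b_j)-\Psi(s)-k_j\le b_jC-k_j.\tag{4}$$
The left inequality is clear if $k_j=0$. Otherwise it holds for large $\kappa_0$, because $b_jC-k_j\ge\kappa_0\sqrt{b_j}\ge\kappa_0b_j/\sqrt n$.

*3) The policy.* Let $k_0$ be the largest multiple of $\log2$ not exceeding $\Psi(\delta n)$. Start from $s_0=\delta n$ and $k^{(0)}=k_0$. In minislot $m$:

- Let $e_m$ be the largest integer in $[0,\min(d_m,\delta N)]$ with $\Psi(s_{m-1}-e_m)\ge k^{(m-1)}$.
- Puncture $e_m$ common positions, and blocks of total size $d_m-e_m$.
- Put $s_m=s_{m-1}+b-d_m$. Obtain $k^{(m)}$ by adding to $k^{(m-1)}$ the sizes $k_j$ of the surviving blocks of this minislot.

The credit is $v_m=\Psi(s_m)-k^{(m)}$, and $0\le v_0<1$. Passing from $s_{m-1}$ to $s_{m-1}-e_m\ge\delta n/2$ keeps the credit nonnegative and lowers it by at least $Ce_m/2$. By (4), adding the surviving blocks then raises it by an amount in $[0,\mu]$. So $v_m\ge0$, and the policy is well defined.

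Summing over $m$ gives $(C/2)\sum_me_m\le1+M\mu$. This is a small fraction of $n$ when $N_0$ is large. The at most $(N+1)^M$ surviving sets thus satisfy the hypotheses of Lemma 3. Each has $|S|=s_M$ and
$$k(S)=k^{(M)}=\Psi(|S|)-v_M\le\Psi(|S|).$$
Hence one code delivers all these payloads with error at most $\epsilon$.

*4) The final credit.* Either $e_m=\min(d_m,\delta N)\ge\delta d_m$, or the credit after spending is below $C<1$. Therefore
$$v_m\le\max\{v_{m-1}-\delta Cd_m/2,\ 1\}+\mu.$$
Unrolling this recursion gives
$$v_M\le\max_{0\le j\le M}\Big\{1+(j+1)\mu-\frac{\delta C}2\sum_{m>M-j}d_m\Big\},$$
which proves (2). ∎

*5) Corollary 1.* We have $P(D_m\ge\rho N/2)\ge\rho/2$. Put $a=\kappa\sqrt{N\log M}$, and enlarge $N_0$ so that $\delta C\rho N/4\ge4a/\rho$. The maximum in (2) is then at most
$$a+a\max_j\sum_{m>M-j}\Big(1-\frac4\rho\mathbf 1\{D_m\ge\rho N/2\}\Big).$$
This random walk has bounded steps and drift at most $-1$, so its maximum has bounded mean.

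Since $|S|\ge\delta n$ and $\operatorname{Var}|S|\le MN^2$, Taylor's formula gives $E\Phi(|S|)=\Phi(n(1-\rho))+O(\sqrt{N/M})$. Now (2) gives the upper bound on the shortfall and (1) gives the lower bound. ∎

### C. Proof of Lemma 1

Let $T\subseteq[n]$, and let $\Omega$ be a function of $(U,Y_{T^c})$. Define
$$\ell(T|\Omega)=\log\frac{p(Y_T|\Omega)}{q(Y_T)},\qquad\bar\ell(T|\Omega)=E\big[\ell(T|\Omega)\,\big|\,U,Y_{T^c}\big].$$
We write $\ell(T)$ when $\Omega$ is constant. The variable $\bar\ell(T|\Omega)$ is a function of $(U,\Omega)$. It equals $|T|C$ minus a divergence, so it is at most $|T|C$. We record three facts.

**(F1)** We have $E\,\ell(T|\Omega)^-\le1$. If $\Omega$ is a function of another such variable $\Omega'$, then $E[\ell(T|\Omega)-\ell(T|\Omega')]^+\le1$.

Indeed, $e^{-\ell(T|\Omega)}$ and $e^{\ell(T|\Omega)-\ell(T|\Omega')}$ have mean at most one, and $x^+\le e^x$. By Jensen's inequality, the same bounds hold for $\bar\ell$.

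**(F2)** We have $E|\ell(T|\Omega)-\bar\ell(T|\Omega)|\le2\sqrt{|T|}$.

Given $(U,Y_{T^c})$, the outputs in $T$ are independent. The Efron–Stein inequality bounds the mean conditional variance by
$$\sum_{i\in T}E\big[\ell(T|\Omega)-\ell(T\setminus\{i\}|\Omega)\big]^2=\sum_{i\in T}E\,\ell(\{i\}|\Omega,Y_{T\setminus\{i\}})^2.$$
Each variable on the right is at most $\log2$, and is below $-x$ with probability at most $e^{-x}$. Its second moment is thus at most $(\log2)^2+2<4$.

**(F3)** Fix $S$, and write $I=I(S)$ and $k=k(S)$. Let $\mathcal E$ be the event of correct decoding. By Bayes' rule,
$$J:=-\log P(U_I|Y_S)=k-\ell(S|U_I)+\ell(S)\ge0.$$
Moreover $E[J\mathbf 1_{\mathcal E}]\le1$. Indeed, this expectation equals $E[\pi\log(1/\pi)]$, where $\pi$ is the posterior probability of the decoder's output.

We now prove the lemma. For disjoint $B$ and $T$,
$$G(T\cup B)-G(T)=E\,\ell(B|Y_T).$$
This conditional divergence is nonnegative and increases with $T$, which proves the first assertion.

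Put $\bar J=E[J|U]\ge0$. By (F2), $E|J-\bar J|\le4\sqrt n$. Since $P(\mathcal E|U)\ge1-\epsilon$,
$$(1-\epsilon)EJ\le E[\bar J\mathbf 1_{\mathcal E}]\le1+4\sqrt n.$$
Let $X$ be the codeword. Taking expectations in (F3) gives
$$G(S)+I(X_S;Y_S|U_I)=|S|C-k+EJ\le|S|C-k+O(\sqrt n).\tag{5}$$
This proves the second assertion. ∎

### D. Proof of Lemma 2

Fix $\eta\in(0,1/4]$ and put
$$t=\sqrt{2(1-\eta)\log M/b}=\tau\sqrt{(1-\eta)/V}\to0.$$
Let $\psi_x(y)$ be a bounded function that respects the channel symmetry and has mean zero and variance one under $w_x$. The densities $\tilde w_x=w_x(1-t\psi_x)$ define a symmetric channel $\tilde W$. A tilde marks quantities defined with $\tilde W$ and its own uniform-input output law $\tilde Q$.

For a prior $\pi\in[0,1]$ on one input bit, let $f(\pi)$ be the mutual information across $W$. Then $\varphi(\pi)=C-f(\pi)$ is the divergence of the output law from $Q$. Suppose that
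$$\tilde\varphi(\pi)\le(1-\beta)\varphi(\pi)+\alpha\quad\text{for all }\pi,\qquad0\le\beta=O(t),\quad|\alpha|=O(t).\tag{6}$$
Put $r_m=G(S)-G(S\setminus B_m)$. Steps 1–4 show that (6) implies
$$\sum_mr_m\ge(1-\epsilon)(\beta g-\alpha L)-o(\tau n).\tag{7}$$
Step 5 supplies two choices of $\psi$.

*1) Perturbing one block.* Fix $B=B_m$, and put $R=S\setminus B$ and $\Omega=(U_I,Y_R)$. Let $\tilde Y_B$ be the output of $X_B$ through $\tilde W$, independent of $Y$ given $U$. Let $\tilde{\mathcal E}_m$ be the event that the original decoder is correct on $(Y_R,\tilde Y_B)$. Put $\tilde J=-\log P(U_I|Y_R,\tilde Y_B)$. The arguments for (F1)–(F3) apply equally to these quantities.

Bayes' rule gives two expressions for $-\log P(U_I|Y_R)$:
$$J+\ell(B|\Omega)-\ell(B|Y_R)=\tilde J+\tilde\ell(B|\Omega)-\tilde\ell(B|Y_R).$$
Since $J\ge0$,
$$\ell(B|Y_R)\ge\ell(B|\Omega)-\tilde\ell(B|\Omega)+\tilde\ell(B|Y_R)-\tilde J.$$
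Let $h$ and $\tilde h$ be the conditional means of $\ell(B|\Omega)$ and $\tilde\ell(B|\Omega)$ given $(U,Y_R)$. By (F1), $r_m\ge E[\mathbf 1_{\tilde{\mathcal E}_m}\ell(B|Y_R)]-1$. Applying (F1)–(F3) to the last display gives
$$r_m\ge E\big[\mathbf 1_{\tilde{\mathcal E}_m}(h-\tilde h)\big]-4\sqrt b-3.\tag{8}$$

*2) Contraction on a block.* We claim that, for every law of $X_B$,
$$D(P_{\tilde Y_B}\|\tilde Q^B)\le(1-\beta)D(P_{Y_B}\|Q^B)+\alpha|B|.\tag{9}$$
Replace $\tilde Y_i$ by $Y_i$ one coordinate at a time, changing the reference measure accordingly. Step $i$ raises the divergence by $E[\varphi(\pi_i)-\tilde\varphi(\pi_i)]$, where $\pi_i=P(X_i=1|Y_{<i},\tilde Y_{>i})$. By (6) and the convexity of $\varphi$, this is at least $\beta E\varphi(P(X_i=1|Y_{<i}))-\alpha$. These last expectations sum to $D(P_{Y_B}\|Q^B)$, which proves (9).

Now put $\xi=\tilde h-(1-\beta)h-\alpha|B|$, a function of $(U,Y_R)$. Let $\Omega^+=(\Omega,\mathbf 1\{\xi>0\})$. The difference $\ell(B|\Omega^+)-\ell(B|\Omega)$ has mean at most $\log2$. By (F1), its mean absolute value is at most $3$. The same holds for $\tilde\ell$. Hence
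$$E\xi^+\le6+E\Big[\mathbf 1\{\xi>0\}\big(\tilde\ell(B|\Omega^+)-(1-\beta)\ell(B|\Omega^+)-\alpha|B|\big)\Big]\le6,$$
where the last step applies (9) conditionally on $\Omega^+$.

Define
$$h_m^*=\bar\ell(B_m|U_I,Y_F,Y_{B_1},\dots,Y_{B_{m-1}}),\qquad a_m=\beta\,(h_m^*)^+-\alpha|B_m|.$$
Then $|a_m|=O(\tau N)$. By (F1), $E((h_m^*)^+-h)^+\le2$. Since $h-\tilde h=\beta h-\alpha|B|-\xi$, inequality (8) becomes
$$r_m\ge E[\mathbf 1_{\tilde{\mathcal E}_m}a_m]-O(\sqrt N).\tag{10}$$

*3) Removing the perturbation.* Put $Z_m=\prod_{i\in B_m}(1-t\psi_{X_i}(Y_i))$. The variable $a_m$ depends only on $U$, $Y_F$ and the outputs of earlier blocks. A change of measure gives
$$E[\mathbf 1_{\tilde{\mathcal E}_m}a_m]=E[\mathbf 1_{\mathcal E}Z_ma_m].$$
By symmetry, $Z_m$ is independent of those same variables, and it has mean one.

Let $\hat Z_m=Z_m\mathbf 1\{Z_m\le M^{1-\eta/2}\}$. When $B_m$ is sent through $\tilde W$, the variable $\log Z_m$ has mean
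$$|B_m|\big(t^2/2+O(t^3)\big)\le(1-\eta+o(1))\log M$$
and variance $O(\log M)$. Chebyshev's inequality under that law gives $E[Z_m-\hat Z_m]=O(1/\log M)$.

The terms $(\hat Z_m-E\hat Z_m)a_m$ are martingale differences, and $E\hat Z_m^2\le M^{1-\eta/2}$. Therefore
$$E\Big|\sum_m(Z_m-1)a_m\Big|\le O(\tau N)\Big(M^{1-\eta/4}+\frac M{\log M}\Big)=o(\tau n).$$
Also $M\sqrt N=o(\tau n)$. Summing (10) gives
$$\sum_mr_m\ge E\Big[\mathbf 1_{\mathcal E}\sum_ma_m\Big]-o(\tau n).\tag{11}$$

*4) Using the payload.* By the chain rule and (F3),
$$\sum_m\ell(B_m|U_I,Y_F,Y_{B_1},\dots,Y_{B_{m-1}})=k+\ell(S)-J-\ell(F|U_I).$$
Use (F1)–(F3) and the bound $\bar\ell(F|U_I)\le C|F|$. We obtain
$$E\Big[\mathbf 1_{\mathcal E}\sum_mh_m^*\Big]\ge P(\mathcal E)\,g-O(M\sqrt N).$$
The right side of (11) is thus at least $P(\mathcal E)(\beta g-\alpha L)-o(\tau n)$. This proves (7) if $\beta g\ge\alpha L$. Otherwise (7) holds because $r_m\ge0$.

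*5) Two perturbations.* Let $\nu$ be the probability density proportional to $\min(w_0,w_1)$. First take $\psi_x=(1-\nu/w_x)/\chi$, where $\chi>0$ normalizes the variance. This function is bounded, and
$$\tilde w_x=(1-\beta)w_x+\beta\nu,\qquad\beta=t/\chi.$$
Joint convexity of divergence gives (6) with $\alpha=0$. With $\eta=1/4$, inequality (7) is the first bound of the lemma.

Next take $\psi$ to be a centered and normalized truncation of $\imath$, chosen so that $E[\psi\imath]\ge(1-\eta)\sqrt V$. For small $t$,
$$\tilde C\le D(\tilde w_0\|q)=C-tE[\psi\imath]+O(t^2)\le C-(1-2\eta)t\sqrt V.\tag{12}$$

We claim that $\tilde f\ge(1-ct)f$ for a constant $c$. For $\pi\in(0,1)$, put $w_\pi=(1-\pi)w_0+\pi w_1$ and $\|v\|^2=\int v^2/w_\pi$. Then $-f''(\pi)=\|w_1-w_0\|^2$. With $H=\sup|\psi|$,
$$|\psi_1w_1-\psi_0w_0|\le H\big(|w_1-w_0|+2\min(w_0,w_1)\big).$$
We have $\|\min(w_0,w_1)\|\le1$ and $\|w_1-w_0\|\ge\int|w_1-w_0|>0$. The triangle inequality then gives
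$$\|\tilde w_1-\tilde w_0\|\ge(1-O(t))\|w_1-w_0\|,$$
uniformly in $\pi$. Since $\tilde w_\pi\le(1+tH)w_\pi$, it follows that $-\tilde f''\ge-(1-ct)f''$. So $\tilde f-(1-ct)f$ is concave. It is continuous and vanishes at $0$ and $1$, which proves the claim.

The claim and (12) give (6) with $\beta=ct$ and $\alpha=\beta C-(1-2\eta)t\sqrt V$. Then
$$\beta g-\alpha L\ge(1-3\eta)\tau L-\beta(CL-g),$$
and $\beta/\tau$ is a constant. Renaming $3\eta$ as $\eta$ gives the second bound. ∎

### E. Proof of Theorem 2

Let $j$ be the number of idle minislots. It is binomial with mean $\bar j=(1-p)M$ and variance $\sigma^2=p(1-p)M$. Note that $\Gamma=\tau b\,\sigma\sqrt{\log n}$. Since $\log n=o(M)$, the binomial moderate-deviation estimate gives, for fixed $a>0$,
$$P\big(j\le\bar j-\sigma\sqrt{a\log n}\big)=n^{-a/2+o(1)}.\tag{13}$$

*1) Lower bound.* Fix the seed. The set $\hat P_m$ punctured when minislot $m$ is busy is then fixed. The surviving set consists of $F=[n]\setminus\bigcup_m\hat P_m$ and the sets $\hat P_m$ of the idle minislots.

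Let $G_j$ and $s_j$ be the averages of $G(S)$ and of $|S|C-k(S)$ over the patterns with $j$ idle minislots. By Lemma 1, the sequence $G_j$ is nonnegative and convex, and $s_j\ge G_j-O(\sqrt n)$. The shortfall for this seed is $Es_j$. We may assume that it is at most $\Gamma=n^{1/2+o(1)}$.

Fix $\eta\in(0,1)$. By (13) and Hoeffding's inequality, the interval
$$\big[\bar j/2,\ \bar j-\sigma\sqrt{(1-\eta)\log n}\,\big]$$
has probability $n^{-(1-\eta)/2+o(1)}$. As $s_j\ge-O(\sqrt n)$ for all $j$, the interval contains some $j_0$ with $s_{j_0}\le n^{1-\eta/2+o(1)}=o(n)$.

Apply Lemma 2 to each pattern at level $j_0$, taking $B_m=\hat P_m$ for idle $m$ and $B_m=\emptyset$ otherwise. Here $L=j_0b$ and $CL-g=|S|C-k(S)$. Averaging over the patterns and dividing by $j_0$ gives
$$G_{j_0}-G_{j_0-1}\ge\big((1-\epsilon)(1-\eta)-o(1)\big)\tau b.$$
By convexity, $G_j\ge(j-j_0)(G_{j_0}-G_{j_0-1})$ for every $j$. Hence
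$$Es_j\ge(\bar j-j_0)(G_{j_0}-G_{j_0-1})-O(\sqrt n)\ge\big((1-\epsilon)(1-\eta)^{3/2}-o(1)\big)\Gamma.$$
This bound is uniform in the seed. Average over the seed and let $\eta\to0$.

*2) Upper bound.* Use one block of size $b$ in each minislot, and puncture it when the minislot is busy. Choose its message size $k_B$ so that $\mu:=bC-k_B=(1+\eta)\tau b+O(1)$, and put $\gamma_B=2\log M$. The Chernoff bound gives
$$P(\imath_b<k_B+\gamma_B)\le M^{-(1+\eta)^2+o(1)},$$
so the sum in (3) tends to zero.

For an integer $j_1\in[0,M]$, take $k_0=\delta nC+j_1\mu-\kappa\sqrt n+O(1)$. Decode only when $j\ge j_1$. In that case
$$k(S)=|S|C-(j-j_1)\mu-\kappa\sqrt n+O(1).\tag{14}$$
For large $\kappa$, Chebyshev's inequality bounds the first term of (3) by $\epsilon/2$. Since $M\mu=o(n)$, Lemma 3 applies and provides the code. So far we have used only $M\to\infty$ and $N/\log M\to\infty$.

Now take $j_1=\lfloor\bar j-\sigma\sqrt{(1+\eta)\log n}\rfloor$. By (13) and (14),
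$$\Delta\le\mu E(j-j_1)^++O(\sqrt n)+nC\,P(j<j_1)\le\big((1+\eta)^{3/2}+o(1)\big)\Gamma.$$
Let $\eta\to0$. ∎

### F. Proof of Theorem 3

Define $G_j$ and $s_j$ as in Appendix E, now averaging over the placement as well. The sequence $G_j$ is still nonnegative and convex. There is $c_3>0$ such that $P(j\le\bar j-c_3\sqrt M)\ge c_3$ for all $M\ge1$.

We may assume that $\Delta\le c_4n$, for a constant $c_4>0$ as small as we wish. Then some $j_0\le\bar j-c_3\sqrt M$ has $s_{j_0}\le c_4n/c_3+O(\sqrt n)$. For a pattern at level $j_0$, let $T$ be the set of surviving positions in busy minislots. Its size is $(M-j_0)\delta N\ge p\delta n$.

For $i\in T$, guess $X_i$ from $Y_{S\setminus\{i\}}$ as follows. Replace $Y_i$ by a sample from the density $\nu$ of Appendix D and run the decoder. Then use the optimal guess of $X_i$ from $(U_I,Y_{S\setminus\{i\}})$, with the decoder's output in place of $U_I$. There are two sources of error.

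First, the decoder may fail. Averaged over $i$, the replacement has likelihood ratio $|T|^{-1}\sum_i\nu(Y_i)/w_{X_i}(Y_i)$, which has mean one and variance $\chi^2/|T|$. So the average failure probability is at most $\epsilon+\chi/\sqrt{|T|}$.

Second, the guess may be wrong even with the true $U_I$. By concavity, $f(\pi)\ge2C\min(\pi,1-\pi)$. These error probabilities therefore sum to at most
$$\frac1{2C}\sum_{i\in T}I(X_i;Y_i|U_I,Y_{S\setminus\{i\}})\le\frac{I(X_S;Y_S|U_I)}{2C}\le\frac{|S|C-k(S)+O(\sqrt n)}{2C},$$
where the last step is (5).

For small $c_4$ and large $N_0$, the guessing error averaged over patterns and $i\in T$ is thus at most $(\epsilon+1/2)/2<1/2$. We have
$$G(S)-G(S\setminus\{i\})=E\varphi\big(P(X_i=1|Y_{S\setminus\{i\}})\big),$$
and Pinsker's inequality gives $\varphi(\pi)\ge c(1-2\pi)^2$. By Jensen's inequality, the average of $G(S)-G(S\setminus\{i\})$ is at least a constant $c_5>0$.

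Choose a busy minislot $m$ uniformly. In it, choose a uniform surviving position $i$ and a uniform punctured position $i'$. Supermodularity gives
$$G_{j_0+1}-G_{j_0}=E[G(S\cup P_m)-G(S)]\ge b\,E\big[G((S\setminus\{i\})\cup\{i'\})-G(S\setminus\{i\})\big].$$
Exchanging $i$ and $i'$ preserves the law of the placement, so the right side is at least $c_5b$. By convexity and Lemma 1,
$$\Delta\ge c_3c_5\,b\sqrt M-O(\sqrt n)\ge cn/\sqrt M$$
for $N\ge N_0$. ∎

### G. Proof of Theorem 4

*1) Lower bounds.* Let $T_m=[n]\setminus(P_1\cup\dots\cup P_{m-1})$. Let $\hat P_m$ be the set that the policy would puncture in minislot $m$ if $D_m=b$, given the actual past. Put
$$x_m=G(T_m)-G(T_m\setminus\hat P_m).$$
By causality, $x_m$ is independent of $D_m$. Telescoping gives
$$G([n])\ge E\sum_m\big[G(T_m)-G(T_{m+1})\big]\ge p\sum_mEx_m.\tag{15}$$

Choose $B_m\subseteq\hat P_m\setminus P_m$ of size $b-D_m$. These sets are disjoint, and $B_m\subseteq S\subseteq T_m$. By supermodularity and monotonicity,
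$$G(S)-G(S\setminus B_m)\le G(T_m)-G(T_m\setminus B_m)\le x_m\mathbf 1\{D_m<b\}.$$
Together with (15) and Lemma 1, this gives
$$E\sum_m\big[G(S)-G(S\setminus B_m)\big]\le\frac{1-p}p\big(\Delta_0+O(\sqrt n)\big).$$

The remainder $F=S\setminus\bigcup_mB_m$ has exactly $\delta n$ positions. So, in the notation of Lemma 2, $EL=(1-\delta-\rho)n$ and $Eg=\theta C\,EL$. That lemma yields
$$\Delta_0\ge\frac{p(1-\epsilon)(1-\delta-\rho)}{1-p}\,\tau n\,\max\big\{c_1C\theta,\ 1-\eta-c_2C(1-\theta)\big\}-o(\tau n).$$

Since $\tau n$ is a constant multiple of $\Lambda$, the first term in the maximum proves (a). For on–off demands, $(1-\delta-\rho)n=(1-p)Mb$. When $\theta\to1$, the second term then proves the lower bound in (c), after letting $\eta\to0$.

*2) Upper bounds.* For (b), use Theorem 1 with error $\epsilon/3$ on the first $\lceil\theta_0M\rceil$ minislots. In the other minislots, confine URLLC traffic to a fixed band of $b$ positions. Send one ordinary long codeword inside that band and another outside it. Each has error $\epsilon/3$ and back-off $O(\sqrt n)$ [9]. Decode the codeword inside the band only if it has not been punctured.

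By (2), $\Delta_0\le(\kappa\theta_0+o(1))\Lambda$. The expected payload is at least
$$\big(\theta_0(1-\rho)+(1-\theta_0)\delta-o(1)\big)nC,$$
so $\theta\ge\theta_0-o(1)$.

For (c), use the code of (14) with $j_1=\lfloor(1-p)M-M^{2/3}\rfloor$. Then $P(j<j_1)\to0$ and $M\mu=o(n)$, so $\theta\to1$. Setting $j=M$ in (14) gives
$$\Delta_0=(1+\eta+o(1))\,pM\tau b.$$
Since $\tau b=\sqrt{2Vb\log M}$, letting $\eta\to0$ slowly completes the proof. ∎
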